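\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,mathtools,booktabs,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\bar\Psi}

\title{Minimax Rates for Distributionally Robust Optimization with OT-Regularized Divergences and Unbounded Transport Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the statistical error of distributionally robust optimization (DRO) over optimal-transport-regularized $f$-divergence neighborhoods when the data are bounded and the adversary is restrained only by a cost that grows like the $q$-th power of distance. For bounded costs, Birrell and Shen proved a nearly parametric rate that is independent of the neighborhood size. For unbounded costs we prove upper and lower bounds that agree up to constants in the sample size $n$, the neighborhood size, the confidence level, and the number of models. They exhibit two phase transitions. With the $\alpha$-divergence, the rate $n^{-1/2}$ holds uniformly in the neighborhood size if and only if $\alpha\geq(q+1)/2$, and it holds at a fixed size if and only if $\alpha\geq(2q+1)/(q+2)$. With the KL divergence, every $q>1$ gives a logarithmic rate. For the quadratic cost and a fixed neighborhood size this rate is $(\log n)^{-3}$, even for a single bounded Lipschitz loss in dimension one.
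\end{abstract}

\section{Introduction}

In distributionally robust optimization (DRO), a loss $\cL$ is scored by its largest expectation over a neighborhood of the data distribution $P$. Birrell and Ebrahimi \cite{BE} introduced neighborhoods for adversarial training in which the adversary first reweights the data, paying an $f$-divergence $D_f$, and then moves them, paying an optimal transport (OT) cost $C$. The resulting OT-regularized divergence and robust risk are
\begin{align}\label{eq:V}
D_f^c(Q\|P)\coloneqq\inf_{\eta}\{D_f(\eta\|P)+C(\eta,Q)\}\,,\qquad
V_r(\cL,P)\coloneqq\sup_{Q:D_f^c(Q\|P)\leq r}E_Q[\cL]\,.
\end{align}
A closely related formulation appears in \cite{BKLT}. The version with the KL divergence and a quadratic cost is used in \cite{YL} to evaluate image classifiers.

Birrell and Shen \cite{BS} proved that, in classification, the empirical version of $\inf_\theta V_r(\cL_\theta,P)$ has error $O(\sqrt{\log(n)/n})$, with constants independent of $r$. Their result covers the KL divergence, for which reweighting alone allows only a logarithmic rate \cite{Li}. Transport therefore makes reweighting statistically easier. Their theorem assumes that the cost is at most $M$ wherever it is finite. For the soft-constraint costs \cite{Bui} that motivate it, this confines the adversary to a bounded domain. We ask how much of the theorem remains when only the data are bounded.

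The answer depends on the following mechanism. Suppose that the cost grows like the $q$-th power of distance and that the loss is large only at distance $T$ from the data. A sample that lies one unit closer than the others is cheaper to move by about $T^{q-1}$. The adversary can spend this saving on increasing the weight of that sample, so points too rare to be observed can affect the robust risk. We show that this mechanism determines the minimax rate. Our contributions are as follows.
\begin{enumerate}
\item We prove a concentration inequality for unbounded costs and every smooth, strictly convex, superlinear $f$, with an explicit rate $\Psi$; see Theorem \ref{thm:upper}.
\item We prove that no estimator and no learning rule improves on $\Psi$ by more than a constant factor, at any neighborhood size; see Theorem \ref{thm:lower}. Table \ref{tab:rates} lists the resulting phases.
\item We show that the entropy-integral bound of \cite{BS} for $\alpha$-divergences cannot be made independent of $M$ for any $q>1$; see Theorem \ref{thm:entropy}.
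\end{enumerate}

\subsection{Comparison with Related Works}

The closest work is \cite{BS}, which contains upper bounds only. We use its observation that positive class probabilities restrict the range of one dual variable \cite[Lemma 4.5]{BS}. Guarantees for transport without reweighting can be found in \cite{LR,LM,BS}.

For reweighting without transport, Duchi and Namkoong \cite{DN} showed that the rate for the $\alpha$-divergence at a fixed radius is $n^{-\min\{1/2,1-1/\alpha\}}$, up to logarithmic factors. Li \cite{Li} gave upper and lower bounds in terms of the growth of a general $f$. Aigner-Horev, Rosenberg and Weiss \cite{ARW} treated VC classes under the $0$--$1$ loss, including the dependence on the radius. In these works the transition occurs at $\alpha=2$. Our fixed-radius exponents tend to theirs as $q\to\infty$, while for every finite $q$ the transition occurs strictly below $2$. To our knowledge, rates determined jointly by the divergence and the cost have not been obtained before.

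Several of our tools are borrowed. Truncation of the likelihood ratio is used in \cite{Li}, and rare events drive the lower bounds of \cite{DN,Li,ARW}. Lemma \ref{lem:four} is an elementary convexity argument in the spirit of \cite{HP}. We also use the methods of Le Cam and Assouad \cite{Tsy}. The new ingredients are the estimates on nearly optimal dual variables in Lemmas \ref{lem:range}--\ref{lem:moments} and the example in Lemma \ref{lem:gap}.

\section{Background and Main Results}

\subsection{Background}

Let $\cZ=\cX\times\cY$, where $\cX$ is Polish and $\cY$ is a set of $K<\infty$ labels. A cost function is a lower semicontinuous $c:\cZ\times\cZ\to[0,\infty]$ that vanishes on the diagonal, and $C(\eta,Q)$ is the infimum of $\int c\,d\pi$ over couplings $\pi$ of $\eta$ and $Q$. We set $D_f(\eta\|P)=E_P[f(d\eta/dP)]$ if $\eta\ll P$ and $D_f(\eta\|P)=\infty$ otherwise. All losses are measurable and take values in $[0,1]$. The following assumption is in force throughout.

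\begin{assumption}\label{as:f}
The function $f:[0,\infty)\to[0,\infty)$ is continuous, strictly convex, and differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f'(v)\to\infty$ as $v\to\infty$.
\end{assumption}

The condition $f'(1)=0$ is a normalization, since adding a multiple of $v-1$ to $f(v)$ leaves $D_f$ unchanged. Define
\begin{align}
f^*(u)\coloneqq\sup_{v\geq0}\{uv-f(v)\}\,,\qquad w\coloneqq(f^*)'\,.
\end{align}
Then $w$ is continuous, non-negative and non-decreasing, and $w(f'(v))=v$ for $v>0$. In particular $w(0)=1$. The KL divergence has $w(u)=e^u$. For $\alpha>1$, the $\alpha$-divergence has
\begin{align}
f(v)=\frac{v^\alpha-1-\alpha(v-1)}{\alpha(\alpha-1)}\,,\qquad w(u)=(1+(\alpha-1)u)_+^{1/(\alpha-1)}\,.
\end{align}
We use the following case of the duality theorem of \cite{BE}; see also \cite[Proposition 2.3]{BS}.

\begin{proposition}\label{prop:dual}
For every cost function $c$, loss $\cL$, probability measure $P$ on $\cZ$, and $r>0$,
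\begin{align}\label{eq:dual}
V_r(\cL,P)=\inf_{\lambda>0,\rho\in\mathbb{R}}\left\{\lambda r+\rho+\lambda E_P[f^*((\cL^c_\lambda-\rho)/\lambda)]\right\},\qquad
\cL^c_\lambda(z)\coloneqq\sup_{\tilde z\in\cZ}\{\cL(\tilde z)-\lambda c(z,\tilde z)\}\,.
\end{align}
\end{proposition}

The function $\cL^c_\lambda$ is universally measurable, takes values in $[0,1]$, and is convex and non-increasing in $\lambda$. Probabilities are outer probabilities where necessary.

\subsection{Summary of the Main Results}

Our main setting is $\cX=\mathbb{R}^d$ with an arbitrary norm, data in the closed unit ball, and the soft-constraint cost
\begin{align}\label{eq:cost}
c((x,y),(\tilde x,\tilde y))=\phi(\|x-\tilde x\|)+\infty1_{y\neq\tilde y}\,,\qquad
\phi(u)=\psi((u-\delta)_+)\,,\qquad \psi(u)=\gamma u^q+\gamma'u\,,
\end{align}
where $q\geq1$, $\gamma>0$ and $\gamma',\delta\geq0$. This includes the $q$-Wasserstein cost and both polynomial examples in \cite{BS}. Each label is assumed to have probability at least $2p_0>0$. The constants $C_i$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $f$, $p_0$ and the parameters of the cost, unless stated otherwise. In particular, they do not depend on $r$, $d$, or the norm.

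For $m\geq1$ and $r>0$ define $R\coloneqq(1+r)^{1/q}$ and
\begin{align}\label{eq:Psi}
\Psi(m,r)\coloneqq\frac{1}{(1+r)\sqrt m}+\sup_{T\geq R}\min\left\{\frac{r}{T^{q+1}},\sqrt{\frac{r\,w(T^{q-1})}{m\,T^{q+2}}}\right\}.
\end{align}
Let $P_n$ be the empirical measure of $n$ i.i.d.\ samples. Once $n$ is large enough for the label frequencies to concentrate, Theorems \ref{thm:upper} and \ref{thm:lower} show that $\Psi(n/k,r)$ is, up to constants,
\begin{enumerate}
\item the minimax error for estimating one robust risk with failure probability of order $e^{-k}$, and
\item the minimax excess robust risk for choosing among $2^k$ losses, when $d\geq2k$.
\end{enumerate}
Both rates are attained by replacing $P$ with $P_n$. The worst case is taken over distributions and over losses that are $1$-Lipschitz in $x$, so the hardest loss may depend on $n$. Table \ref{tab:rates} evaluates $\Psi$ in the standard cases; the computations are in Appendix \ref{app:details}. For the quadratic cost, the two thresholds are $\alpha=3/2$ and $\alpha=5/4$.

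\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcc}
\toprule
Cost & Divergence & $\Psi(n,r)$, $r$ fixed & $\sup_{r>0}\Psi(n,r)$\\
\midrule
$q=1$ & any $f$ & $n^{-1/2}$ & $n^{-1/2}$\\
$q>1$ & $\alpha\geq\frac{q+1}{2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$q>1$ & $\frac{2q+1}{q+2}\leq\alpha<\frac{q+1}{2}$ & $n^{-1/2}$ & $n^{-(\alpha-1)/(q-1)}$\\
$q>1$ & $1<\alpha<\frac{2q+1}{q+2}$ & $n^{-(q+1)(\alpha-1)/(q\alpha-1)}$ & $n^{-(\alpha-1)/(q-1)}$\\
$q>1$ & KL & $(\log n)^{-(q+1)/(q-1)}$ & $(\log n)^{-1/(q-1)}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax error as $n\to\infty$. In the third column the constants may depend on $r$.}
\label{tab:rates}
\end{table}

\section{Concentration Inequalities for Unbounded Costs}\label{sec:upper}

The upper bound uses only one property of the cost, and it requires no continuity of the losses.

\begin{assumption}\label{as:c}
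We have a nonempty Borel set $S\subset\cX$ and constants $A\geq0$, $q\geq1$ such that
\begin{align}\label{eq:triangle}
c(z',\tilde z)\leq(1+1/\tau)\,c(z,\tilde z)+A\tau^{q-1}
\end{align}
for all $\tau\geq1$, all $\tilde z\in\cZ$, and all $z,z'\in S\times\cY$ that have the same label.
\end{assumption}

\begin{remark}
The cost \eqref{eq:cost} satisfies this with $S$ the unit ball. If the label of $\tilde z$ differs from that of $z$, both sides are infinite. Otherwise, with $u=(\|x-\tilde x\|-\delta)_+$, we have $c(z',\tilde z)-c(z,\tilde z)\leq\psi(u+2)-\psi(u)\leq b(1+u^{q-1})$ for a constant $b$. The term $bu^{q-1}$ is at most $\gamma u^q/\tau$ if $u\geq b\tau/\gamma$, and at most $b(b\tau/\gamma)^{q-1}$ otherwise.
\end{remark}

Let $\cP_p$ be the set of distributions on $S\times\cY$ that give every label probability at least $p$. Given losses $\cL_\theta$, $\theta\in\Theta$, let $N(\epsilon)$ be their covering number by closed balls of radius $\epsilon$ in the supremum norm, with centers in the class.

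\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:c} there is a constant $C_0=C_0(f,p_0,A,q)$ such that, for all $P\in\cP_{2p_0}$, $r>0$, $\epsilon\geq0$ and $1\leq t\leq n$,
\begin{align}\label{eq:upper}
P^n\left(\sup_{\theta\in\Theta}|V_r(\cL_\theta,P_n)-V_r(\cL_\theta,P)|>2\epsilon+C_0\Psi(n/t,r)\right)\leq32N(\epsilon)e^{-t}+Ke^{-2np_0^2}\,.
\end{align}
\end{theorem}

\begin{remark}
The bounded costs of \cite[Assumption 4.1]{BS} satisfy \eqref{eq:triangle} with $S=\cX$, $q=1$ and $A=M$, in which case $\Psi(m,r)\asymp(1+r)^{-1}m^{-1/2}$. For finite classes, Theorem \ref{thm:upper} thus also removes the factor $\sqrt{\log n}$ from their rate.
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}: Truncating the Weights}

Fix a loss $\cL$ and put $m=n/t$. Define
\begin{align}
u_0\coloneqq f'(1/p_0)\,,\qquad B\coloneqq A+u_0+1\,,\qquad W(\tau)\coloneqq w(B\tau^{q-1})\,,
\end{align}
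and let $\bP$ be the quantity \eqref{eq:Psi} with $W(T)$ in place of $w(T^{q-1})$. We have $\bP\lesssim\Psi(m,r)$. For $q>1$ this follows by substituting $B^{1/(q-1)}T$ for $T$, and for $q=1$ both weights are constants.

Let $T_*$ be the least $T\geq R$ with $T^qW(T)\geq rm$. This inequality says that the first entry of the minimum defining $\bP$ is no larger than the second, so
\begin{align}\label{eq:Tstar}
r/T_*^{q+1}\leq\bP\,.
\end{align}
We cap the likelihood ratio at $W(T_*)$ by setting
\begin{align}
\chi(u)&\coloneqq\max_{0\leq v\leq W(T_*)}\{uv-f(v)\}\,,\\
g_{\lambda,\rho}&\coloneqq\lambda\chi((\cL^c_\lambda-\rho)/\lambda)=\max_{0\leq v\leq W(T_*)}\{v(\cL^c_\lambda-\rho)-\lambda f(v)\}\,.\label{eq:g}
\end{align}
Then $\chi'=\min\{w,W(T_*)\}$, $\chi(0)=0$, and $\max\{u,-f(0)\}\leq\chi(u)\leq f^*(u)$. Moreover, $\chi(u)=f^*(u)$ for $u\leq BT_*^{q-1}$. By \eqref{eq:g}, $g_{\lambda,\rho}$ is jointly convex in $(\lambda,\rho)$ and non-increasing in each variable. For $Q\in\cP_{p_0}$ let
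\begin{align}
F_Q(\lambda,\rho)\coloneqq\lambda r+\rho+E_Q[g_{\lambda,\rho}]\,,\qquad
G_Q(\lambda)\coloneqq\inf_{\rho\in\mathbb{R}}F_Q(\lambda,\rho)\,,\qquad
\bar V(Q)\coloneqq\inf_{\lambda>0}G_Q(\lambda)\,.
\end{align}
The bound $\chi(u)\geq u$ and the choice $\rho=1$ give $\lambda r\leq G_Q(\lambda)\leq\lambda r+1$. Hence the last infimum can be restricted to $\lambda\leq1/r$. Also, $G_Q$ is convex and continuous on $(0,\infty)$, and $G_Q(\lambda)-\lambda r$ is non-increasing.

The next lemma shows that a small relative increase in $\lambda$ removes all large weights.

\begin{lemma}\label{lem:range}
For $\lambda>0$ let $\rho_\lambda\coloneqq\max\{0,\max_{y}\inf_{x\in S}\cL^c_\lambda(x,y)-\lambda u_0\}$.
\begin{enumerate}[(i)]
\item For $Q\in\cP_{p_0}$ we have $G_Q(\lambda)=\min_{\rho\in[\rho_\lambda,1]}F_Q(\lambda,\rho)$.
\item If $\rho\geq\rho_\lambda$, $\tau\geq1$ and $\lambda'=(1+1/\tau)\lambda$, then $\cL^c_{\lambda'}-\rho\leq\lambda(B-1)\tau^{q-1}$ on $S\times\cY$.
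\item If in addition $\lambda\tau^q\geq1$, then $\cL^c_\lambda-\rho\leq\lambda B\tau^{q-1}$ on $S\times\cY$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\partial_\rho F_Q=1-E_Q[\chi'((\cL^c_\lambda-\rho)/\lambda)]$. Since $\chi'(0)=1$, this is non-negative for $\rho\geq1$ and non-positive for $\rho\leq0$. If $0<\rho\leq\rho_\lambda$, then the argument of $\chi'$ is at least $u_0$ on $S\times\{y\}$ for a maximizing label $y$. That set has probability at least $p_0$ and $\chi'(u_0)=1/p_0$, so the derivative is again non-positive.

(ii) Let $z,z'\in S\times\cY$ have the same label. By \eqref{eq:triangle}, for every $\tilde z$,
\begin{align}
\cL(\tilde z)-\lambda'c(z,\tilde z)\leq\cL(\tilde z)-\lambda c(z',\tilde z)+\lambda A\tau^{q-1}\leq\cL^c_\lambda(z')+\lambda A\tau^{q-1}\,.
\end{align}
Taking the supremum over $\tilde z$ and the infimum over $z'$ gives $\cL^c_{\lambda'}(z)\leq\rho+\lambda u_0+\lambda A\tau^{q-1}$.

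(iii) As $\cL\leq1$ and $\cL^c_\lambda\geq0$, only points with $\lambda c(z,\tilde z)\leq1$ matter in the supremum defining $\cL^c_\lambda(z)$. Therefore $\cL^c_\lambda\leq\cL^c_{\lambda'}+1/\tau$. Now use (ii) and $1/\tau\leq\lambda\tau^{q-1}$.
\end{proof}

For $\rho\geq\rho_\lambda$ and $\tau\geq1$, write $g=g_{\lambda,\rho}$ and $H(\tau)\coloneqq\lambda\chi(B\tau^{q-1})$. Part (ii) and \eqref{eq:g} imply that, on $S\times\cY$,
\begin{align}
g_{\lambda',\rho}\leq\min\{g,H(\tau)\}\,,\qquad g_{\lambda',\,\rho+\lambda B\tau^{q-1}}\leq\min\{g,0\}\,.
\end{align}
Evaluate $F_Q$ at these two pairs of dual variables, taking $\tau=R$ in the second and using $r/R\leq R^{q-1}$. For all $Q\in\cP_{p_0}$ we obtain
\begin{align}
\bar V(Q)&\leq\lambda r+\rho+E_Q[\min\{g,H(\tau)\}]+\lambda r/\tau\,,\label{eq:var1}\\
\bar V(Q)&\leq\lambda r+\rho+E_Q[\min\{g,0\}]+(B+1)\lambda R^{q-1}\,.\label{eq:var2}
\end{align}

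\begin{lemma}\label{lem:trunc}
For $Q\in\cP_{p_0}$ we have $\bar V(Q)\leq V_r(\cL,Q)\leq\bar V(Q)+\bP$. If $r\geq1$ and $T_*=R$, then also $|\bar V(Q)-\bar V(P)|\lesssim\bP$ for all $P,Q\in\cP_{p_0}$.
\end{lemma}

\begin{proof}
The first inequality follows from $\chi\leq f^*$ and \eqref{eq:dual}. For the second, let $\rho\geq\rho_\lambda$ and apply Lemma \ref{lem:range} with $\tau=T_*$. If $\lambda T_*^q\geq1$, then by (iii) the cap is inactive at $(\lambda,\rho)$, so $V_r(\cL,Q)\leq F_Q(\lambda,\rho)$. Otherwise, by (ii) it is inactive at $(\lambda',\rho)$, and
\begin{align}
V_r(\cL,Q)\leq F_Q(\lambda',\rho)\leq F_Q(\lambda,\rho)+\lambda r/T_*\leq F_Q(\lambda,\rho)+r/T_*^{q+1}\,.
\end{align}
Minimize over $\lambda$ and $\rho$, using (i) and \eqref{eq:Tstar}.

Now let $r\geq1$, so that $R^q\leq2r$. For $\lambda\leq1/r$ and $\rho\geq\rho_\lambda$, the bound $g\geq-\lambda f(0)$ and \eqref{eq:var2} give
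\begin{align}
\bar V(Q)-F_P(\lambda,\rho)\leq\left((B+1)R^{q-1}+f(0)\right)/r\lesssim1/R\,.
\end{align}
If $T_*=R$, then $1/R\leq2\bP$ by \eqref{eq:Tstar}. Minimizing $F_P$, and then exchanging $P$ and $Q$, proves the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}: Variance Near the Optimum}

Inequalities \eqref{eq:var1} and \eqref{eq:var2} say that a heavy upper tail of $g$ would allow the dual objective to be decreased. This yields a variance bound at every nearly optimal pair.

\begin{lemma}\label{lem:moments}
Suppose that $r<1$ or $T_*>R$. Let $\lambda\leq1/r$ and $\rho\in[\rho_\lambda,1]$ satisfy $F_P(\lambda,\rho)\leq\bar V(P)+\zeta$. Then $g=g_{\lambda,\rho}$ satisfies
\begin{align}
\sup_{S\times\cY}|g|\lesssim m\bP\,,\qquad E_P[g^2]\lesssim m\bP(\bP+\zeta)\,.
\end{align}
\end{lemma}

\begin{proof}
Let $W_*(\tau)\coloneqq W(\min\{\tau,T_*\})=\chi'(B\tau^{q-1})$. We first show that, for all $\tau\geq R$,
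\begin{align}\label{eq:three}
\frac{rW_*(\tau)}{\tau^{q+2}}\lesssim m\bP^2\,,\qquad
\frac{W_*(\tau)}{\tau}\lesssim m\bP\,,\qquad
\frac{W(R)}{R^2}\lesssim m\bP^2\,.
\end{align}
The first two left-hand sides decrease on $[T_*,\infty)$, so we may assume $\tau\leq T_*$. If $T_*>R$, then $\tau^qW(\tau)\leq rm$ by continuity. The definition of $\bP$ then gives the first bound, and the second follows from $(W(\tau)/\tau)^2\leq m\,rW(\tau)/\tau^{q+2}$. If $r<1$, then $R\leq2$ and $\sqrt m\,\bP\geq1/2$, so all three bounds hold at $\tau=R$. This covers the case $T_*=R$. Finally, if $r\geq1$, the third bound follows from the first and $R^q\leq2r$.

If $\lambda>1$, then $r<1$, and $|\cL^c_\lambda-\rho|\leq1$ implies $|g|\leq w(1)$. The lemma follows because $\sqrt m\,\bP\geq1/2$.

Suppose that $\lambda\leq1$. Then $\lambda(1+r)\leq2$, so $T\coloneqq\max\{R,\lambda^{-1/q}\}$ satisfies $1\leq\lambda T^q\leq2$. Convexity of $\chi$ gives $H(\tau)\leq B\lambda\tau^{q-1}W_*(\tau)$. By Lemma \ref{lem:range}(iii) and \eqref{eq:three},
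\begin{align}\label{eq:grange}
g\leq H(T)\leq2BW_*(T)/T\lesssim m\bP\,,\qquad -g\leq\lambda f(0)\leq\frac{2f(0)}{1+r}\lesssim\sqrt m\,\bP\,.
\end{align}
This proves the uniform bound and controls the second moment of the negative part of $g$.

For the positive part, combine $F_P(\lambda,\rho)\leq\bar V(P)+\zeta$ with \eqref{eq:var1} and \eqref{eq:var2} to get
\begin{align}\label{eq:tails}
E_P[(g-H(\tau))_+]\leq\lambda r/\tau+\zeta\,,\qquad E_P[g_+]\leq(B+1)\lambda R^{q-1}+\zeta\,.
\end{align}
Let $\tau_j=\min\{2^jR,T\}$ and let $J\geq0$ be the first index with $\tau_J=T$. Splitting the following integral at the points $H(\tau_j)$, and using \eqref{eq:tails} and $\lambda\leq2T^{-q}$, we find
\begin{align}
\frac12E_P[g_+^2]&=\int_0^{H(T)}E_P[(g-u)_+]\,du\\
&\leq\zeta H(T)+(B+1)\lambda R^{q-1}H(R)+\sum_{j=1}^J\frac{\lambda r}{\tau_{j-1}}H(\tau_j)\notag\\
&\lesssim\zeta H(T)+\frac{W(R)}{R^2}+\sum_{j=1}^J\left(\frac{\tau_j}{T}\right)^{2q}\frac{rW_*(\tau_j)}{\tau_j^{q+2}}\,.\notag
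\end{align}
Since $\sum_{j=1}^J(\tau_j/T)^{2q}\leq3$, the result follows from \eqref{eq:three} and \eqref{eq:grange}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}: Reduction to Sixteen Dual Points}

A fine net over the dual variables would introduce a logarithmic factor. We use convexity instead.

\begin{lemma}\label{lem:four}
Let $F$ be continuous and convex on a compact interval $I$ and let $\beta>0$. There are four points of $\{F\leq\min F+3\beta\}$, not necessarily distinct, with the following property. Every convex $\widetilde F:I\to\mathbb{R}$ with $|\widetilde F-F|\leq\beta$ at these points satisfies $|\inf\widetilde F-\min F|\leq6\beta$.
\end{lemma}

\begin{proof}
We may assume $\min F=0$. Write $\{F\leq3\beta\}=[x_-,x_+]$ and choose $x_-$, $x_+$, their midpoint $\bar x$, and a minimizer $x_*$. Then $\inf\widetilde F\leq\widetilde F(x_*)\leq\beta$. On $[x_-,x_+]$ we have $\widetilde F\leq4\beta$, and hence
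\begin{align}
\widetilde F(x)\geq2\widetilde F(\bar x)-\widetilde F(2\bar x-x)\geq-6\beta\,.
\end{align}
If $I$ contains points to the left of $x_-$, then $F(x_-)=3\beta$, so $\widetilde F(x_-)\geq2\beta>\widetilde F(x_*)$. By convexity, $\widetilde F\geq2\beta$ at all such points. The same holds to the right of $x_+$.
\end{proof}

We now finish the proof of the theorem. Hoeffding's inequality gives $P^n(P_n\notin\cP_{p_0})\leq Ke^{-2np_0^2}$. By \eqref{eq:V}, $V_r$ is $1$-Lipschitz in the loss with respect to the supremum norm. In view of Lemma \ref{lem:trunc} and a union bound over an $\epsilon$-cover, it suffices to show, for one loss, that
\begin{align}\label{eq:goal}
|\bar V(P_n)-\bar V(P)|\lesssim\bP
\end{align}
on $\{P_n\in\cP_{p_0}\}$, outside an event of probability at most $32e^{-t}$. If $r\geq1$ and $T_*=R$, this is part of Lemma \ref{lem:trunc}.

Otherwise Lemma \ref{lem:moments} applies. Bernstein's inequality gives a constant $C_1\geq1$ such that, for each fixed $(\lambda,\rho)$ as in that lemma, with probability at least $1-2e^{-t}$,
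\begin{align}\label{eq:bern}
|F_{P_n}(\lambda,\rho)-F_P(\lambda,\rho)|\leq\sqrt{\frac{2E_P[g^2]}{m}}+\frac{4\sup_{S\times\cY}|g|}{3m}\leq C_1\sqrt{\bP(\bP+\zeta)}\,.
\end{align}
Take $\beta=23C_1^2\bP$ and $\zeta=22\beta$, so that the right-hand side is at most $\beta$. Let $I=[\min\{\beta,1\}/r,1/r]$. Because $G_Q(\lambda)-\lambda r$ is non-increasing,
\begin{align}\label{eq:I}
\bar V(Q)\leq\min_IG_Q\leq\bar V(Q)+\beta\qquad\text{for all }Q\in\cP_{p_0}\,.
\end{align}

Apply Lemma \ref{lem:four} to $G_P$ on $I$ with tolerance $6\beta$, obtaining $\lambda_1,\dots,\lambda_4$. For each $i$, apply it to $F_P(\lambda_i,\cdot)$ on $[\rho_{\lambda_i},1]$ with tolerance $\beta$, obtaining $\rho_{i1},\dots,\rho_{i4}$. The sixteen pairs $(\lambda_i,\rho_{ij})$ are deterministic, and
\begin{align}
F_P(\lambda_i,\rho_{ij})\leq\bar V(P)+\beta+18\beta+3\beta=\bar V(P)+\zeta\,.
\end{align}
Thus \eqref{eq:bern} holds at all of them with probability at least $1-32e^{-t}$. If also $P_n\in\cP_{p_0}$, then Lemmas \ref{lem:range}(i) and \ref{lem:four} give $|G_{P_n}(\lambda_i)-G_P(\lambda_i)|\leq6\beta$ for each $i$. Hence $|\min_IG_{P_n}-\min_IG_P|\leq36\beta$, and \eqref{eq:I} yields \eqref{eq:goal}. \qed

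\subsection{ERM Bound}

Suppose that $\theta_n$ minimizes $V_r(\cL_\theta,P_n)$ up to an error $\epsilon^{\mathrm{opt}}$. Its excess robust risk is at most $\epsilon^{\mathrm{opt}}$ plus twice the supremum in \eqref{eq:upper}. Outside the event in \eqref{eq:upper} we therefore have
\begin{align}\label{eq:ERM}
V_r(\cL_{\theta_n},P)-\inf_{\theta\in\Theta}V_r(\cL_\theta,P)\leq\epsilon^{\mathrm{opt}}+4\epsilon+2C_0\Psi(n/t,r)\,.
\end{align}
If $|\Theta|\leq2^k$ and $1\leq k\leq n-7$, take $\epsilon=0$ and $t=k+7$, and note that $\Psi(n/t,r)\leq\sqrt8\,\Psi(n/k,r)$. Exact empirical risk minimization (ERM) then has excess risk $\lesssim\Psi(n/k,r)$ with probability at least $0.97-Ke^{-2np_0^2}$.

\section{Minimax Lower Bounds}\label{sec:lower}

In this section $\cX=\mathbb{R}^d$ and the cost is \eqref{eq:cost}. Under every distribution that we construct, $x$ lies in the unit ball and $y$ is independent of $x$, with any prescribed law. The losses depend only on $x$.

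\begin{theorem}\label{thm:lower}
There is a constant $C_2$ such that the following hold for all $r>0$, all integers $1\leq k\leq n$, and every norm.
\begin{enumerate}[(a)]
\item For every $d\geq1$ there are a $1$-Lipschitz loss $\cL$ and two distributions such that every estimator $\widehat V$ satisfies, for one of them,
\begin{align}
P^n\left(|\widehat V-V_r(\cL,P)|\geq\Psi(n/k,r)/C_2\right)\geq e^{-k}/4\,.
\end{align}
\item For every $d\geq2k$ there are $1$-Lipschitz losses $\cL_\theta$, $\theta\in\{0,1\}^k$, and $2^k$ distributions such that every learning rule $\hat\theta$ satisfies, for one of them,
\begin{align}
P^n\left(V_r(\cL_{\hat\theta},P)-\min_\theta V_r(\cL_\theta,P)\geq\Psi(n/k,r)/C_2\right)\geq1/8\,.
\end{align}
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}: Reduction to One Dimension}

For a non-decreasing $h:\mathbb{R}\to[0,1]$, let $U_h(p)$ be the robust risk of $h$ on the real line, with cost $\phi(|x-\tilde x|)$ and with data distributed as $\mathrm{Ber}(p)$ on $\{0,1\}$. By \eqref{eq:dual}, $U_h$ is an infimum of affine functions of $p$, so it is concave.

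\begin{lemma}\label{lem:reduction}
Suppose that $U_h(\bar p)-U_h(0)\geq\Delta>0$ for some $\bar p\in(0,1/2]$, and let $m=n/k$. Then the probability bounds in Theorem \ref{thm:lower} hold with
\begin{align}
\frac{\Delta}{40}\min\{1,(m\bar p)^{-1/2}\}
\end{align}
in place of $\Psi(n/k,r)/C_2$, for losses of the form $h\circ\ell$ in (a) and $h\circ\ell_\theta$ in (b). The functions $\ell,\ell_\theta$ are $1$-Lipschitz, and $\|\ell_\theta-\ell_{\theta'}\|_\infty\leq1$ for all $\theta,\theta'$.
\end{lemma}

\begin{proof}
Let $J=\lceil4\sqrt{m\bar p}\rceil$. Among the points $\bar p(i/J)^2$, $i=0,\dots,J$, there are two consecutive ones, $p<p'$, such that
\begin{align}\label{eq:pp}
\Delta'\coloneqq U_h(p')-U_h(p)\geq\frac\Delta J\geq\frac\Delta5\min\{1,(m\bar p)^{-1/2}\}\,,\qquad(\sqrt{p'}-\sqrt p)^2\leq\frac1{16m}\,.
\end{align}

By Auerbach's lemma, $\mathbb{R}^d$ has a basis of unit vectors $e_i$ whose coordinate functionals $e_i^*$ also have norm one. Let $\ell$ be a maximum of finitely many functions of the form $e_i^*+\text{constant}$. It is $1$-Lipschitz, and if $i$ attains the maximum at $x$, then $\ell(x+ue_i)=\ell(x)+u$ for all $u\geq0$. Therefore
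\begin{align}\label{eq:ctrans}
(h\circ\ell)^c_\lambda(x,y)=\sup_{u\geq0}\{h(\ell(x)+u)-\lambda\phi(u)\}\,.
\end{align}
This is the one-dimensional transform of $h$, evaluated at $\ell(x)$. If $\ell\in\{0,1\}$ $P$-a.s., then \eqref{eq:dual} gives
\begin{align}\label{eq:VU}
V_r(h\circ\ell,P)=U_h(P(\ell=1))\,.
\end{align}
Below, $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ denotes the squared Hellinger distance. The testing inequalities that we use can be found in \cite[Chapter 2]{Tsy}.

(a) Take $\ell=e_1^*$, and let $x=e_1$ with probability $p$ or $p'$ and $x=0$ otherwise. The two robust risks differ by $\Delta'$. Since $p,p'\leq1/2$, we have $d_H^2\leq2(\sqrt{p'}-\sqrt p)^2\leq1/(8m)$. By Le Cam's inequality, under one of the two distributions the estimator has error at least $\Delta'/2$ with probability at least $\frac14(1-d_H^2/2)^{2n}\geq\frac14e^{-k}$.

(b) Index $2k$ of the basis vectors as $e_{j,i}$, where $1\leq j\leq k$ and $i\in\{0,1\}$, and let
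\begin{align}
\ell_\theta(x)\coloneqq\max_{j,i}\{e^*_{j,i}(x)-1_{i\neq\theta_j}\}\,.
\end{align}
Then $\ell_\theta(0)=0$, $\ell_\theta(e_{j,i})=1_{i=\theta_j}$, and $\|\ell_\theta-\ell_{\theta'}\|_\infty\leq1$. For $\sigma\in\{0,1\}^k$, let $P_\sigma$ give mass $p/k$ to each $e_{j,\sigma_j}$, mass $p'/k$ to each $e_{j,1-\sigma_j}$, and the remaining mass to $0$. If $\theta$ and $\sigma$ differ in a fraction $\xi(\theta,\sigma)$ of their coordinates, then \eqref{eq:VU} and concavity give
\begin{align}
V_r(h\circ\ell_\theta,P_\sigma)-V_r(h\circ\ell_\sigma,P_\sigma)=U_h(p+\xi(p'-p))-U_h(p)\geq\xi\Delta'\,.
\end{align}
If $\sigma$ and $\sigma'$ differ in one coordinate, then $d_H^2(P_\sigma,P_{\sigma'})=2(\sqrt{p'}-\sqrt p)^2/k\leq1/(8n)$. Their $n$-fold products are thus within $1/2$ in total variation. Assouad's lemma yields a $\sigma$ with $E_{P_\sigma^n}[\xi(\hat\theta,\sigma)]\geq1/4$. As $\xi\leq1$, it follows that $\xi(\hat\theta,\sigma)\geq1/8$ with probability at least $1/8$. The claim now follows from \eqref{eq:pp}.
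\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}: A Distant Region of High Loss}

The next lemma quantifies the mechanism described in the introduction. Its proof uses only that $\phi$ is finite, continuous and non-decreasing, with $\phi(0)=0$.

\begin{lemma}\label{lem:gap}
Let $T\geq1$ satisfy $s\coloneqq\phi(T)\geq4r$, and define
\begin{align}
\omega\coloneqq\phi(T)-\phi(T-1)\,,\qquad W_T\coloneqq w((\omega/2-f(0))_+)\,,\qquad h_T(u)\coloneqq\min\{1,\phi(u_+)/s\}\,.
\end{align}
There is a $\bar p\in(0,1/2]$ with $\bar p\leq2r/(sW_T)$ and $U_{h_T}(\bar p)-U_{h_T}(0)\geq r\omega/(2s^2)$.
\end{lemma}

\begin{proof}
When $p=0$ no reweighting is possible, so every feasible $Q$ satisfies $E_Q[\phi(|x|)]\leq r$. Hence $U_{h_T}(0)\leq r/s$.

Let $v=r/(s-\omega/2)\leq2r/s\leq1/2$ and $\bar p=v/W_T$, noting that $W_T\geq1$. We claim that reweighting $\mathrm{Ber}(\bar p)$ to $\mathrm{Ber}(v)$ costs at most $v\omega/2$. If $W_T=1$, it costs nothing. Otherwise $f'(W_T)=\omega/2-f(0)$. Convexity gives $f(W_T)\leq W_Tf'(W_T)$, and also $f(u)\leq(1-u)f(0)$ for $u\in[0,1]$. Therefore
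\begin{align}
D_f(\mathrm{Ber}(v)\|\mathrm{Ber}(\bar p))=\bar pf(W_T)+(1-\bar p)f\left(\frac{1-v}{1-\bar p}\right)\leq vf'(W_T)+vf(0)=\frac{v\omega}2\,.
\end{align}
Moving the mass $v$ from $1$ to $T$ then costs $v(s-\omega)$, for a total of at most $v(s-\omega/2)=r$. Since $h_T(T)=1$, we conclude that $U_{h_T}(\bar p)\geq v\geq r/s+r\omega/(2s^2)$.
\end{proof}

For $T$ above a constant we have $s\asymp T^q$ and $\omega\asymp T^{q-1}$, and $h_T$ is $(C_3/T)$-Lipschitz for a constant $C_3\geq1$. Lemmas \ref{lem:reduction} and \ref{lem:gap} then give a lower bound of order
\begin{align}\label{eq:lowerT}
\frac{r\omega}{s^2}\min\left\{1,\sqrt{\frac{sW_T}{rm}}\right\}\asymp\min\left\{\frac r{T^{q+1}},\sqrt{\frac{rW_T}{mT^{q+2}}}\right\}.
\end{align}
Choose $T'\geq R$ that attains at least half of the supremum in \eqref{eq:Psi}, and let $T=C_4T'$ for a large constant $C_4$. Then $s\geq4r$ and $h_T$ is $1$-Lipschitz. Moreover, $W_T\gtrsim w((T')^{q-1})$. For $q>1$ this holds because $\omega/2-f(0)\geq(T')^{q-1}$, and for $q=1$ it holds because $W_T\geq1$. Thus \eqref{eq:lowerT} is at least a constant times the supremum in \eqref{eq:Psi}.

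It remains to account for the first term of \eqref{eq:Psi}. Let $r_0=\phi(\delta+1/8)/8>0$. If $r\geq r_0$, then $r\asymp R^q$, and the choice $T=R$ shows that the supremum is already $\gtrsim1/(R\sqrt m)\geq1/((1+r)\sqrt m)$.

If $r<r_0$, consider also $h(u)=\min\{1,(u-\delta)_+\}$. The bound $h(u)\leq1/8+\phi(|u|)/(8r_0)$ gives $U_h(0)\leq1/4$. Moving from $1$ to $1+\delta$ is free, so $U_h(1/2)\geq1/2$. Lemma \ref{lem:reduction} gives a lower bound of order $m^{-1/2}$. Using whichever of the two constructions gives the larger bound completes the proof. \qed

\subsection{Examples}

\begin{enumerate}
\item \emph{Bounded domains.} For $h=h_T$ and $x$ in the support of our distributions, the supremum in \eqref{eq:ctrans} can be restricted to $u\leq T$. The robust risks are therefore unchanged if $\cX$ is the ball of radius $T+1$. For the KL and $\alpha$-divergences, with $q>1$ and $K\geq2$, the examples then satisfy the assumptions of \cite[Theorem 4.3]{BS} with $M=\phi(2T+2)$. For KL, and for $\alpha<(q+1)/2$, the constant in their rate must consequently depend on $M$, even for one loss and data in the unit ball. For $\alpha\geq(q+1)/2$ and finite classes, Theorem \ref{thm:upper} removes this dependence.

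\item \emph{Exponential costs.} Another example in \cite{BS} is $\psi(u)=\gamma(e^{bu}-1)$, where $\gamma,b>0$. For large $T$ we have $\omega\geq(1-e^{-b})s$, and $h_T$ is $2b$-Lipschitz. Take $r=s/4$ and let $T\to\infty$ with $n$ fixed. Then $W_T\to\infty$, so the left-hand side of \eqref{eq:lowerT} is eventually at least $(1-e^{-b})/4$. On $\mathbb{R}^d$, no bound that is uniform in $r$ and over these losses can tend to zero, for any $f$ satisfying Assumption \ref{as:f}.
\end{enumerate}

\subsection{Classes with Polynomial Entropy}

The losses $h_T\circ\ell_\theta$ lie within $C_3/T$ of one another. An entropy condition therefore allows many of them, and this slows the rate further.

\begin{theorem}\label{thm:entropy}
Consider the $\alpha$-divergence and the cost \eqref{eq:cost} with $q>1$. Let $\kappa=(q-1)/(\alpha-1)$ and $a>0$. The following hold for all sufficiently large $n$, with constants that may also depend on $a$.
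\begin{enumerate}[(a)]
\item There are $d$, $r$, and a class of $1$-Lipschitz losses with $\log N(\epsilon)\leq\epsilon^{-a}$ for all $\epsilon>0$, such that every learning rule has excess robust risk $\gtrsim n^{-1/(\kappa+a)}$ with probability at least $1/8$ under some $P\in\cP_{2p_0}$.
\item If $\kappa\geq2$, then for every class with this entropy bound, every $r>0$, and every $P\in\cP_{2p_0}$, ERM has excess robust risk $\lesssim n^{-1/(\kappa+a)}$ with probability at least $1-32\exp(-n^{a/(\kappa+a)})-Ke^{-2np_0^2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For any $q>1$ and $\alpha>1$ we can choose $a\in(0,2)$ with $\kappa+a>2$. The classes in (a) then have uniformly bounded entropy integrals, yet the rate is polynomially slower than $n^{-1/2}$. By the first example above, the ERM bound of \cite[Theorem 4.9]{BS} cannot hold with constants independent of $M$.
\end{remark}

\begin{proof}
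Let $T=n^{1/(\kappa+a)}$. For (a), take $r=\phi(T)/4$, $k=\lfloor(T/C_3)^a\rfloor$, $d=2k$, and the losses $h_T\circ\ell_\theta$. If $\epsilon\geq C_3/T$, then $N(\epsilon)=1$. Otherwise $\log N(\epsilon)\leq k\leq\epsilon^{-a}$. We have $m=n/k\asymp T^\kappa\asymp W_T$ and $r\asymp T^q$, so \eqref{eq:lowerT} is of order $1/T$.

For (b), apply \eqref{eq:ERM} with $\epsilon=1/T$ and $t=2T^a$. By the last column of Table \ref{tab:rates}, $\Psi(n/t,r)\lesssim(n/t)^{-1/\kappa}\lesssim1/T$.
\end{proof}

\section{Conclusions}

For bounded data and soft-constraint costs of polynomial growth, we found the minimax error of DRO with OT-regularized $f$-divergences over finite classes, at every neighborhood size. The empirical problem attains it. A cost of linear growth gives the parametric rate for every $f$ considered here. A faster-growing cost must be paired with a sufficiently fast-growing $f$, and the KL divergence is never sufficient.

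For classes with polynomial entropy we determined the worst-radius rate when $\alpha\leq(q+1)/2$. The rate for such classes at larger $\alpha$ or at a fixed radius remains open, as does the case of unbounded data.

\appendix
\section{Details for Table \ref{tab:rates}}\label{app:details}

For a given $T$, the minimum in \eqref{eq:Psi} increases with $r$, and the constraint $T\geq R$ means $r\leq T^q-1$. Values $T\leq2$ contribute $O(m^{-1/2})$. Hence
\begin{align}\label{eq:supr}
\sup_{r>0}\Psi(m,r)\asymp m^{-1/2}+\sup_{T\geq2}\frac1T\min\left\{1,\sqrt{w(T^{q-1})/m}\right\}.
\end{align}

\begin{enumerate}
\item \emph{$q=1$.} Both entries of the minimum in \eqref{eq:Psi} decrease in $T$. Taking $T=R$ gives $\Psi(m,r)\asymp(1+r)^{-1}m^{-1/2}$.

\item \emph{$\alpha$-divergence, $q>1$.} Here $w(T^{q-1})\asymp T^\kappa$, where $\kappa=(q-1)/(\alpha-1)$. Thus \eqref{eq:supr} is of order $m^{-1/\max\{2,\kappa\}}$, and $\kappa\leq2$ is equivalent to $\alpha\geq(q+1)/2$.

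The second entry of the minimum in \eqref{eq:Psi} is of order $\sqrt{r/m}\,T^{(\kappa-q-2)/2}$. If $\kappa\leq q+2$, which is equivalent to $\alpha\geq(2q+1)/(q+2)$, this is non-increasing in $T$ and the rate at fixed $r$ is $m^{-1/2}$. Otherwise the supremum is attained, up to constants, at $T=\max\{R,(rm)^{1/(q+\kappa)}\}$. At fixed $r$ this gives $m^{-(q+1)/(q+\kappa)}=m^{-(q+1)(\alpha-1)/(q\alpha-1)}$.

\item \emph{KL divergence, $q>1$.} Let $m$ be large. If $T^{q-1}\leq\frac12\log m$, the term indexed by $T$ in \eqref{eq:Psi} or \eqref{eq:supr} is at most $m^{-1/4}$. For larger $T$, the first entry of the minimum bounds it by a constant times $r(\log m)^{-(q+1)/(q-1)}$ or $(\log m)^{-1/(q-1)}$, respectively. These orders are attained at $T^{q-1}=\log m$, where the minimum equals its first entry.
\end{enumerate}

\end{document}
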